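# Model-Free Certification of Representation Adequacy: The Tradeoff between Probe Depth and Task Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an agent with no model of its environment can certify that the information discarded by its representation is irrelevant to its task. Histories are i.i.d. and hidden. The agent sees their representation, adaptively tries at most $k$ actions in each history, and observes conditionally independent losses in $[0,1]$. With $A$ actions, it must distinguish aliasing regret at most $\varepsilon/\kappa$ from aliasing regret at least $\varepsilon$. For all small $\varepsilon$ and every $\kappa\in[2,\infty]$, we determine the least sufficient depth $k$ up to universal constant factors. Above a constant multiple of that depth, we determine the worst-case task loss, up to constants in the exponent and a factor polynomial in $A$, $1/\varepsilon$ and the number of representation values. For $\kappa=2$ the depth has order $\sqrt A/\varepsilon$ and the loss exponent has order $A/(k\varepsilon^2)$. For exact adequacy, $\kappa=\infty$, these fall to $\log A/\sqrt\varepsilon$ and $(\log^4A/(k\varepsilon^2))^{1/3}$. The lower bounds allow adaptive probing and adaptive stopping.

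## 1 Introduction

### 1.1 The question and its scope

A representation $f$ of a history $H$ is adequate for a task if acting on $f(H)$ is as good as acting on $H$. The shortfall is the aliasing regret
$$\Delta(E)=R_E^*(f(H))-R_E^*(H).$$
Huang (2026) determines the first-order task loss needed to certify $\Delta=0$ when the environment belongs to a known finite list. That analysis uses the representation only through a supplied table of labels. Its Proposition 5(b)(ii) points to another route: loss feedback, together with enough structure for counterfactual comparison. How much comparison is needed is left unspecified.

We answer this question when no list of environments is supplied. The certifier sees $f(H)$ but never $H$. It makes comparisons by trying up to $k$ actions before the history changes, as a dialogue agent might try several replies in one conversation state. We call $k$ the *probe depth*.

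Finding an $\varepsilon$-optimal action in one history takes order $A/\varepsilon^2$ probes (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). Certification concerns an average over histories, and it turns out to be possible at much smaller depth.

### 1.2 Results and their status

The certifier must accept when $\Delta\le\varepsilon/\kappa$ and reject when $\Delta\ge\varepsilon$, with error probability at most $\delta\le1/4$. Here $\kappa\in[2,\infty]$, and $\varepsilon$ is below a universal constant.

**A. The depth threshold.** Put
$$k^*=\frac1\varepsilon\left(\sqrt{\frac A\kappa}+\frac{\log^2A}{\log(A\kappa)}\right)+\frac{\log A}{\sqrt\varepsilon}.$$
Below a constant multiple of $k^*$, no number of histories suffices. Above another constant multiple, certification is possible.

**B. The task loss.** In the latter range, the optimal worst-case loss is $e^{\Theta(\Lambda)}\log(1/\delta)$, up to a factor polynomial in $A$, $1/\varepsilon$ and the number of representation values. The exponent $\Lambda$ is given in (1).

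**C. The effect of tolerance.** The table shows three cases. Exponents are given up to constant factors and an additive $O(\log A)$.

| Tolerance ratio | Depth threshold | Loss exponent |
|---|---|---|
| $2\le\kappa\le\max(2,A/\log^2A)$ | $\sqrt{A/\kappa}\,/\varepsilon$ | $A/(\kappa k\varepsilon^2)$ |
| $\max(2,A/\log^2A)\le\kappa\le A^{10}$ | $\log A/\varepsilon$ | $\log^2A/(k\varepsilon^2)$ |
| $\kappa=\infty$ | $\log A/\sqrt\varepsilon$ | $(\log^4A/(k\varepsilon^2))^{1/3}$ |

At fixed $\varepsilon$, exact adequacy can therefore be certified at depth $O(\log A)$ with polynomial loss. Tolerating regret $\varepsilon/2$ requires depth of order $\sqrt A$. Doing so with polynomial loss requires depth of order $A/\log A$.

### 1.3 Relation to the closest theory

Two limiting cases have established counterparts. For noiseless binary outcomes, $\sqrt{A/\kappa}$ is the threshold of approximate inclusion–exclusion (Linial and Nisan, 1990). The exponent $A/k$ appears in degree–weight tradeoffs for the OR function (Servedio et al., 2012; Bogdanov and Williamson, 2017). For one noisy coin per unit, the orders $1/\varepsilon$ and $1/(k\varepsilon^2)$ appear in learning populations of parameters (Tian et al., 2017; Vinayak et al., 2019).

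The contribution here is the joint dependence on the number of actions, the accuracy and the tolerance, for noisy feedback and adaptive policies. There is no logarithmic gap in the depth, and no multiplicative logarithmic gap in the exponent.

### 1.4 Organization

Section 2 gives the model, the theorems and the strategy. Section 3 lists open directions, Section 4 discusses earlier work, and Section 5 concludes. Appendices A and B prove the lower and upper bounds.

## 2 The Model-Free Certification Problem and Main Theorem

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Model M2: certification from repeated probes

**(M2.1) Environments.** There are $A\ge2$ actions, and $f$ takes values in $\{1,\dots,m\}$. An environment $E$ specifies a law for $H$ and, for each history $h$ and action $a$, a loss distribution on $[0,1]$ with mean $\ell_E(h,a)$. The history space and these laws are arbitrary and unknown. With $U=f(H)$,
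$$\Delta(E)=\sum_{u=1}^m\min_b\ \mathbb E\Big[\mathbf 1\{U=u\}\big(\ell_E(H,b)-\min_a\ell_E(H,a)\big)\Big].$$

**(M2.2) Episodes.** Each episode draws a fresh independent $H$ and reveals $U$. The policy then makes between one and $k$ probes. A probe selects an action and reveals a loss drawn from the corresponding distribution, independently of the past given $H$ and the action. Finished episodes cannot be reopened.

**(M2.3) Policies.** Actions, episode lengths and the stopping time may depend on all earlier observations and on an independent random seed.

**(M2.4) Correctness.** A policy is *$\delta$-correct* if it stops almost surely in every environment, accepts with probability at least $1-\delta$ when $\Delta\le\varepsilon/\kappa$, and rejects with probability at least $1-\delta$ when $\Delta\ge\varepsilon$.

**(M2.5) Cost.** The task loss $R(\pi,E)$ is the expected sum of the losses of all probes. No baseline is subtracted. Let $R_\delta^*=\inf_\pi\sup_ER(\pi,E)$, where the infimum is over $\delta$-correct policies and $\inf\varnothing=\infty$.

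### 2.2 The certification complexity

Define
$$\beta=\frac{\log^2A}{\varepsilon},\qquad L=\log(A\kappa),\qquad D=\frac{\sqrt{A/\kappa}}{\varepsilon}+\frac\beta L,$$
with $D=0$ when $\kappa=\infty$. The depth threshold and the loss exponent are
$$k^*=D+\sqrt\beta,\qquad \Lambda=\frac{D^2}{k}+\Big(\frac{\beta^2}{k}\Big)^{1/3}.\tag{1}$$

### 2.3 Main results

There are universal constants $\varepsilon_0,c,C>0$ for which the following statements hold whenever $A\ge2$, $m,k\ge1$, $\kappa\in[2,\infty]$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/4$.

**Theorem 1 (Lower bound).** *In Model M2:*

*(a) If $k\le ck^*$, there are two environments, with $\Delta\le\varepsilon/\kappa$ and $\Delta\ge\varepsilon$ respectively, that induce the same transcript law under every policy.*

*(b) For every $k$, there is an environment $E$ with $\Delta(E)\le\varepsilon/\kappa$ in which every $\delta$-correct policy satisfies*
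$$R(\pi,E)\ge A^{-C}e^{c\Lambda}\log(1/\delta).$$

*The environments have a single representation value and Bernoulli losses with means in $[1/4,3/4]$.*

**Theorem 2 (Upper bound).** *In Model M2, if $k\ge Ck^*$, there is a $\delta$-correct policy that always makes at most*
$$(mA/\varepsilon)^Ce^{C\Lambda}\log(1/\delta)$$
*probes in total.*

**Corollary 3 (Optimal certification cost).** *If $k\le ck^*$, then $R_\delta^*=\infty$. If $k\ge Ck^*$, then*
$$A^{-C}e^{c\Lambda}\le\frac{R_\delta^*}{\log(1/\delta)}\le(mA/\varepsilon)^Ce^{C\Lambda}.$$

The corollary follows from the theorems because each probe costs at most one.

### 2.4 The surrogate strategy

For a real vector $x$, put $g(x)=\max(0,\max_ax_a)$. For a reference action $b$, let
$$x^b_a=\ell_E(H,b)-\ell_E(H,a).$$
Then $g(x^b)$ is the regret of action $b$ in history $H$. Appendix B constructs a polynomial $q$ such that
$$\tfrac34g(x)-\tfrac{\varepsilon}{16}\le q(x)\le\tfrac\kappa2g(x)+\tfrac{\varepsilon}{16}\qquad\text{on }[-1,1]^A,\tag{2}$$
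with the convention $\infty\cdot0=0$. It also constructs a one-episode procedure whose output $X$ is bounded and has conditional mean $q(x^b)$ given $H$.

The policy has three steps.

1. For each $b$, run this procedure for a fixed number of episodes.
2. For each $u$, let $\widehat S_{u,b}$ be the average of $\mathbf 1\{U=u\}X$ over those episodes.
3. Accept if $\sum_u\min_b\widehat S_{u,b}<5\varepsilon/8$.

At small depth, $X$ takes large values of both signs. Averaging them out is the source of the factor $e^{C\Lambda}$.

### 2.5 Boundary behavior

**B1: one probe per history.** Let $f$ be constant and let one action have mean loss $1/2$. In one environment, a second action always has mean loss $1/2$. In another, its mean loss is $1/4$ or $3/4$ with equal probability. With Bernoulli losses and $k=1$, the transcript laws agree, while the regrets are $0$ and $1/8$. Loss feedback alone is therefore insufficient.

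**B2: certification without identification.** For fixed $\varepsilon$ and $\kappa=2$, depth $O(\sqrt A)$ suffices. The policy then tries a vanishing fraction of the actions in each history.

**B3: two actions.** For $A=2$, the threshold has order $1/(\varepsilon\log\kappa)+1/\sqrt\varepsilon$. It reaches its exact-adequacy value only when $\kappa$ is exponentially large in $1/\sqrt\varepsilon$.

## 3 Open Directions

The theorems do not locate the threshold between $ck^*$ and $Ck^*$, determine the polynomial prefactor, or cover $1<\kappa<2$. They also assume that a probe leaves the hidden history unchanged. Tasks in which actions move the history need a different analysis, as do the switching and repair problems of Huang (2026).

## 4 Related Work

**Representation adequacy.** The certification objective is that of Huang (2026). The underlying criterion is also studied as Bayes sufficiency by Sevetlidis (2026). Zheng and Wang (2026) study replication limits in tests of a different representation loss, defined through $L^2$ projections. Two responses per input identify their target. The depth needed here grows with $A$ and $1/\varepsilon$.

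**Polynomial methods for OR.** Linial and Nisan (1990) and Nisan and Szegedy (1994) established the square-root threshold. Bogdanov et al. (2019) give degree–weight and indistinguishability tradeoffs for symmetric Boolean functions. Ben-David et al. (2018) prove a tight composition theorem for the approximate degree of OR. That theorem suggests the order $\sqrt A/\varepsilon$, but it does not address the number of episodes. Our Lemma 7 is the standard symmetrization argument of this literature. Our Lemma 12 is a polynomial version of the quantum search algorithm of Høyer, Mosca and de Wolf (2003), with the magnitude of the estimator tracked as well.

**Moment methods.** The duality between polynomial approximation and moment matching is standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2019). Canonne et al. (2022) use it to determine the effect of tolerance in distribution testing. To handle many adaptively sampled actions, we add complex growth bounds that do not depend on the number of actions (Proposition 8 and Lemma 10).

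## 5 Conclusion

With i.i.d. hidden histories and repeated loss feedback, adequacy can be certified without a model, provided there is a gap between the accepted and rejected regrets. For gap ratios of at least two, (1) gives the order of the required depth and of the loss exponent. Both depend strongly on how much aliasing regret the certifier must tolerate.

## Appendix A. Proof of the Lower Bound (Theorem 1)

**Guide to this section.** Section A.1 reduces the theorem to finding two laws of the history that one episode cannot tell apart. Section A.2 collects tools. Section A.3 constructs such laws by moment matching. Section A.4 treats the large depths at which that construction is unavailable, and Section A.5 combines the cases.

**Conventions.** We write $\|\cdot\|$ for the maximum norm, $\nu(F)=\int F\,d\nu$, and $T_d$ for the Chebyshev polynomial. We use four classical facts. In the first three, $p$ is a real polynomial of degree at most $d$.

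- **(P1) Markov.** If $|p|\le1$ on $[0,s]$, then $|p'|\le2d^2/s$ there.
- **(P2) Chebyshev.** If $|p|\le1$ on $[-w,0]$ and $x>0$, then $|p(x)|\le T_d(1+2x/w)\le e^{2d\sqrt{x/w}}$.
- **(P3) Bernstein.** If $|p|\le1$ on $[-1,1]$, then $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$ for complex $z$. In particular, $|p(iy)|\le e^{d|y|}$ for real $y$.
- **(P4) Cauchy.** A polynomial bounded by $M$ on $|z|\le2w$ is within $M2^{-d}$ of its degree-$d$ Taylor polynomial on $|z|\le w$.

### A.1 Separated pairs

Put $n=A-1$ and $Q_r=[-r,r]^n$. A law $\nu$ on $Q_{1/4}$ defines an environment $E_\nu$ in which $H=x\sim\nu$ and $f$ is constant. Losses are Bernoulli, with mean $1/2-x_a$ for $a\le n$ and mean $1/2$ for action $A$. If $\nu(x)$ is the mean vector, then
$$\Delta(E_\nu)=\nu(g)-g(\nu(x)).$$

Call $(\nu_0,\nu_1)$ a *separated pair* if the means agree, $\nu_0(g)\le\varepsilon/\kappa$, and $\nu_1(g)\ge3\varepsilon$. A *tree* is a deterministic adaptive plan for one episode. The *advantage* of a pair is the largest total variation distance between its two laws of the leaf, over all trees.

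**Lemma 4.** *Let $(\nu_0,\nu_1)$ be a separated pair with advantage at most $\eta$, and put $\bar\nu=(\nu_0+\nu_1)/2$. Then $\Delta(E_{\nu_0})\le\varepsilon/\kappa$ and $\Delta(E_{\bar\nu})\ge\varepsilon$. If $\eta=0$, these environments have identical transcript laws. If $\eta>0$, every $\delta$-correct policy satisfies $R(\pi,E_{\nu_0})\ge\log(1/\delta)/(12\eta)$.*

*Proof.* The bound on $\Delta(E_{\nu_0})$ is immediate. Jensen's inequality gives $g(\bar\nu(x))=g(\nu_0(x))\le\nu_0(g)$. Hence $\Delta(E_{\bar\nu})\ge(\nu_1(g)-\nu_0(g))/2\ge\varepsilon$.

Given its seed and the earlier episodes, a policy chooses one of finitely many trees. This proves the claim for $\eta=0$. In general, let $P_0,P_1$ be the leaf laws of a tree and $\bar P$ their average. Then
$$\mathrm{KL}(P_0\|\bar P)\le\chi^2(P_0\|\bar P)=\sum\frac{(P_0-P_1)^2}{2(P_0+P_1)}\le\eta.$$

The transportation inequality (Kaufmann et al., 2016, Lemma 1) says that the expected KL divergence accumulated up to an almost surely finite stopping time is at least the binary divergence between the two probabilities of any event decided by then. Apply it with trees as arms. Under $E_{\nu_0}$, the expected number of episodes is at least
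$$\frac{\mathrm{kl}(1-\delta,\delta)}\eta\ge\frac{\log(1/(2.4\delta))}{\eta}\ge\frac{\log(1/\delta)}{3\eta}.$$
Each episode has conditional expected loss at least $1/4$. ∎

### A.2 Three tools

**Lemma 5 (Duality).** *Let $u,v\ge0$ be continuous functions on a cube, with $u(0)=v(0)=0$, and let $s>0$. Let $\mathcal F=-\mathcal F$ be a nonempty convex set of continuous functions, closed under adding constants. If no $q\in\mathcal F$ satisfies $u\le q\le v+s$, there are probability laws with*
$$\nu_1(u)=s,\qquad\nu_0(v)\le s,\qquad\sup_{F\in\mathcal F}|\nu_1(F)-\nu_0(F)|\le s.$$
*In particular, $\nu_0$ and $\nu_1$ agree on every linear subspace contained in $\mathcal F$.*

*Proof.* Every $F\in\mathcal F$ satisfies $\max(u-F)+\max(F-v)\ge s$. Otherwise $q=F+\max(u-F)$ would contradict the hypothesis.

The payoff $\nu_1(u-F)+\nu_0(F-v)$ is continuous and affine in $F$ and in $(\nu_0,\nu_1)$. Pairs of laws form a weakly compact convex set. Sion's minimax theorem therefore gives a pair with
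$$\nu_1(u)-\nu_0(v)-\sup_F|\nu_1(F)-\nu_0(F)|\ge s.$$
Mix both laws with the point mass at $0$, keeping weight $s/\nu_1(u)$ on the originals. ∎

**Lemma 6 (Localization).** *Let $P$ have total degree at most $d$, and suppose $|P(x)|\le B(1+\|x\|/\gamma)$ on $[-1,1]^n$. If $\gamma\le w\le1/2$, then every $z\in\mathbb C^n$ with $\|z\|\le w$ satisfies*
$$|P(z)|\le200B(w/\gamma)e^{2dw}.$$

*Proof.* Put $p(t)=P(\operatorname{Re}z+t\operatorname{Im}z)$ and $\tau=1/(2w)\ge1$. On $[-\tau,\tau]$ we have $|p(t)|\le2B(w/\gamma)(1+|t|)$.

Choose an odd $N\in[\tau,\tau+2]$ and define the polynomial $h(t)=T_N(t/\tau)/t$. On $[-\tau,\tau]$ it satisfies $|h(t)|\le\min(3,1/|t|)$, so $|ph|\le8Bw/\gamma$ there. Also
$$|h(i)|=\sinh\big(N\operatorname{arsinh}(1/\tau)\big)\ge N/\tau\ge1.$$
By (P3), $|P(z)|=|p(i)|\le8B(w/\gamma)e^{(d+N)/\tau}\le8e^3B(w/\gamma)e^{2dw}$. ∎

**Lemma 7 (Two-point averages).** *Let $\kappa<\infty$, and suppose $g\le q\le3\kappa g+\gamma/4$ on $\{0,\gamma\}^n$. Define the polynomial $G(p)=\mathbb E\,q(\gamma B)/\gamma$, where $B$ has independent Bernoulli$(p)$ coordinates. If $0<s\le1$ and $G$ is within $1/10$ on $[0,s]$ of a polynomial of degree at most $d$, with $d\ge1$, then $d^2\ge sn/(50\kappa)$.*

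*Proof.* The claim is trivial if $s<1/n$. Otherwise, note that $G(0)\le1/4$, $G(1/n)\ge1-1/e$, and $0\le G\le3\kappa+1/4$ on $[0,1]$. The approximant is bounded by $4\kappa$ on $[0,s]$ and rises by at least $0.18$ across $[0,1/n]$. By (P1), $0.18n\le8\kappa d^2/s$. ∎

### A.3 Moment matching

**Proposition 8.** *There is a universal $c_0>0$ with the following property. Suppose $0<r\le1/4$, $\varepsilon/r\le c_0$, and $d$ is an integer with*
$$1\le d\le c_0\big(rD+\sqrt{r\beta}\big).$$
*Then some separated pair on $Q_r$ has equal moments up to total degree $d$.*

*Proof.* It suffices to treat finite $\kappa$. For $\kappa=\infty$, the hypothesis implies the hypothesis for every finite $\kappa$, and a weak limit of the resulting pairs works.

Rescale the cube to $[-1,1]^n$, which replaces $\varepsilon$ by $\zeta=\varepsilon/r$. We take $c_0\le1/120$. Write $rD+\sqrt{r\beta}=V_1+V_2+V_3$, where
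$$V_1=\frac{\log A}{\sqrt\zeta},\qquad V_2=\frac{\log^2A}{L\zeta},\qquad V_3=\frac{\sqrt{A/\kappa}}\zeta.$$

*Step 1 (product laws).* Let $\gamma=30\zeta$. On $[-1,1]$, put $u(x)=\min(1,(x/\gamma-1)_+)$. Suppose no univariate polynomial $\rho$ of degree at most $d$ satisfies
$$u(x)\le\rho(x)\le\frac{\kappa x_+}{\zeta}+\frac1{4A}.\tag{3}$$
Lemma 5 then gives laws $\mu_0,\mu_1$ with equal moments up to degree $d$, such that
$$\mu_1(x>\gamma)\ge\frac1{4A},\qquad\mu_0(x_+)\le\frac{\zeta}{4A\kappa}.$$
The products $\nu_i=\mu_i^{\otimes n}$ have equal moments up to total degree $d$. They satisfy $\nu_0(g)\le n\mu_0(x_+)\le\zeta/\kappa$ and $\nu_1(g)\ge\gamma(1-e^{-1/8})\ge3\zeta$, as required.

*Step 2 (a solution of (3) forces $d\ge c(V_1+V_2)$).* A solution has $|\rho|\le1/(4A)$ on $[-1,0]$ and $\rho(2\gamma)\ge1$. So (P2) gives $d\ge cV_1$.

Let $W=C_1L^2/\log^2A$, where $C_1\ge2$ is a constant fixed below. If $\gamma W>1/4$, then $V_2\le CV_1$ and we are done.

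Otherwise, apply Lemma 6 in one variable with $B=30\kappa$ and $w=2\gamma W$, and then (P4). This gives a polynomial within $1/(8A)$ of $\rho$ on $[-\gamma W,\gamma W]$, of degree
$$d'\le C(L+\log W+d\gamma W),$$
where $C$ does not depend on $C_1$. That polynomial is bounded by $3/(8A)$ on $[-\gamma W,0]$ and is at least $15/16$ at $2\gamma$. By (P2), $\log A\le2d'\sqrt{2/W}$. Hence
$$\sqrt{C_1}\,L\le C(L+\log W+d\gamma W).$$
We have $L\ge1$ and $\log W\le\log C_1+3L$. A large enough $C_1$ therefore forces $d\gamma W\ge L$, that is, $d\ge cV_2$.

Steps 1 and 2 give the pair whenever $d<c(V_1+V_2)$.

*Step 3 (the term $V_3$).* Let $C_2$ be a constant fixed below. If $\kappa>A$, then $L\sqrt{A/\kappa}\le2\log A+1$, so $V_3\le CV_2$. The same conclusion holds if $\kappa\le A$ and $\sqrt{A/\kappa}<C_2\log A$. It remains to treat the case $\kappa\le A$ and $\sqrt{A/\kappa}\ge C_2\log A$.

Suppose a polynomial $P$ of total degree at most $d$ satisfies $g\le P\le3\kappa g+3\zeta$ on $[-1,1]^n$. Now put $\gamma=12\zeta$, and define $G$ from $P$ as in Lemma 7.

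Fix a complex $p$ with $|p|\le2$. Let $Z=5\gamma e^{i\vartheta}$, where $\vartheta$ has density
$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j\ge1}p\,5^{-j}e^{-ij\vartheta}\Big).$$
This density is nonnegative, and $\mathbb EZ^j=p\gamma^j$ for every $j\ge1$. For independent copies $Z_1,\dots,Z_n$, comparing monomials gives
$$\gamma G(p)=\mathbb E\,P(Z_1,\dots,Z_n).$$
Lemma 6, with $B=3\kappa\gamma$ and $w=5\gamma$, yields $|G(p)|\le C\kappa e^{10d\gamma}$ on $|p|\le2$.

By (P4), $G$ is within $1/10$ on $[0,1]$ of a polynomial of degree $C(\log\kappa+d\zeta)$. Lemma 7 then gives
$$\sqrt{A/\kappa}\le C(\log A+d\zeta).$$
Taking $C_2$ to be twice this constant yields $d\ge cV_3$. For $d<cV_3$ no such $P$ exists. Lemma 5, with $u=g$, $v=3\kappa g$ and $s=3\zeta$, then gives the pair. ∎

**Lemma 9.** *Suppose two laws on $Q_r$, $r\le1/4$, have equal moments up to total degree $d$. Their advantage is at most $2e^{8kr^2}2^{-d}$, and it is zero if $d\ge k$.*

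*Proof.* Fix a tree and a set of leaves. Its probability $F(x)$ is a polynomial of degree at most $k$, which proves the second claim.

For complex $z$, the moduli of the two branch weights at a node sum to at most $\sqrt{1+4\|z\|^2}$, because
$$|\tfrac12+z_a|+|\tfrac12-z_a|\le\sqrt{1+4|z_a|^2}.$$
Induction on the tree gives $|F(z)|\le e^{2k\|z\|^2}$. For $x\in Q_r$, apply (P4) to $t\mapsto F(tx)$ on $|t|\le2$. It shows that $F$ is within $e^{8kr^2}2^{-d}$ of its part of degree at most $d$. That part has the same mean under both laws. ∎

### A.4 Deep episodes

**Lemma 10.** *There is a universal $c_2>0$ with the following property. If $\kappa<\infty$, $\varepsilon\le1/48$, and*
$$1\le\lambda\le\min\Big(k\varepsilon^2,\ \frac{c_2A}{\kappa k\varepsilon^2}\Big),$$
*then some separated pair has advantage at most $2e^{-\lambda}$.*

*Proof.* Consider functions $F(x)=\mathbb E_xX$, where $X$ is the output of a randomized tree and $|X|\le\varepsilon e^\lambda$. Let $\mathcal F$ consist of their sums with arbitrary affine functions. We show that no $q\in\mathcal F$ satisfies $g\le q\le3\kappa g+3\varepsilon$ on $Q_{1/4}$. Lemma 5 then gives a separated pair. Taking $X=\pm\varepsilon e^\lambda$ bounds its advantage by $\frac32e^{-\lambda}$.

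Suppose such a $q$ exists, and let $F$ be its tree part. Put $\gamma=12\varepsilon$. Let $\xi_a$ be the likelihood ratio of $x_a=\gamma$ against $x_a=0$, computed from the probes of action $a$. With $B$ as in Lemma 7,
$$\mathbb E\,F(\gamma B)=\mathbb E_{x=0}\Big[X\prod_{a\le n}\big(1+p(\xi_a-1)\big)\Big].\tag{4}$$
Both sides are polynomials in $p$. Fix a complex $p$ with $|p|\le1/2$, and define
$$\Phi(\xi)=1+(\xi-1)\operatorname{Re}p+16|p|(\xi-1-\log\xi),\qquad\xi>0.$$
We use two elementary inequalities, for complex $z$ and real $t>-1$:
$$|1+z|\le1+\operatorname{Re}z+4\min(|z|,|z|^2),\qquad\min(|t|,t^2)\le4\big(t-\log(1+t)\big).$$
They imply $|1+p(\xi-1)|\le\Phi(\xi)$. Treating $\xi\le2$ and $\xi>2$ separately also gives $\Phi\ge1/2$.

Under $x=0$, a probe of action $a\le n$ multiplies $\xi_a$ by $1\pm2\gamma$ with equal probabilities and leaves the other ratios unchanged. The conditional expected increase of $\Phi(\xi_a)$ is
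$$-8|p|\log(1-4\gamma^2)\le64|p|\gamma^2\le128|p|\gamma^2\,\Phi(\xi_a).$$
Since $\Phi(1)=1$, every tree satisfies $\mathbb E_{x=0}\prod_a\Phi(\xi_a)\le e^{128k\gamma^2|p|}$.

Let $s=\lambda/(4k\varepsilon^2)\le1/4$. The polynomial (4), divided by $\gamma$, is bounded by $e^{C\lambda}$ on $|p|\le2s$. The affine part of $q$ contributes an affine function of $p$. By (P4), the polynomial $G$ of Lemma 7 is within $1/10$ on $[0,s]$ of a polynomial of degree $C\lambda$.

Lemma 7 gives $C\lambda^2\ge sn/\kappa$, that is, $\lambda\ge cA/(\kappa k\varepsilon^2)$. This is a contradiction when $c_2$ is small enough. ∎

### A.5 Proof of Theorem 1

Take $\varepsilon_0\le c_0/4$. If $k\le c_0k^*/4$, apply Proposition 8 with $r=1/4$ and $d=k$. Lemmas 9 and 4 prove (a). In this range (b) is vacuous, so assume $k>c_0k^*/4$. By (1), this implies $\Lambda\le Ck$.

A separated pair always exists: take the point mass at $0$ and the uniform law on $\pm(1/4,0,\dots,0)$. Lemma 4 with $\eta=1$ therefore proves (b) when $\Lambda\le C_3\log A$, for any fixed $C_3$. Assume now that $\Lambda>C_3\log A$, where $C_3$ is chosen last.

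Put $d=\lfloor c_1\Lambda\rfloor$ and $r=\frac16\sqrt{d/k}$. For a small universal $c_1$ we have $d\le k$, and at least one of
$$d\le\frac{c_0^2D^2}{36k},\qquad d^3\le\frac{c_0^4\beta^2}{36k}$$
holds. Either inequality implies $d\le c_0(rD+\sqrt{r\beta})$. For large $C_3$ we also have $d\ge c_1\Lambda/2\ge1$.

*Case 1: $\varepsilon/r\le c_0$.* Proposition 8 and Lemma 9 give a separated pair with advantage at most $2e^{2d/9}2^{-d}\le2e^{-d/3}$.

*Case 2: $\varepsilon/r>c_0$.* Then $\Lambda\le C_4k\varepsilon^2$, where $C_4$ does not depend on $C_3$. For large $C_3$,
$$\Big(\frac{\beta^2}k\Big)^{1/3}\le\Big(\frac{C_4\log^4A}{\Lambda}\Big)^{1/3}\le\frac\Lambda4,\qquad\frac{\beta^2}{L^2k}\le\frac{C_4\log^2A}\Lambda\le\frac\Lambda8.$$
Since $D^2\le2A/(\kappa\varepsilon^2)+2\beta^2/L^2$, it follows that $\Lambda\le4A/(\kappa k\varepsilon^2)$. In particular $\kappa<\infty$. Apply Lemma 10 with $\lambda=\Lambda\min(1/C_4,c_2/4)$, which is at least one for large $C_3$.

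In both cases the advantage is at most $2e^{-c\Lambda}$, and Lemma 4 proves (b). ∎

## Appendix B. The Surrogate Strategy and Proof of the Upper Bound (Theorem 2)

**Guide to this section.** Section B.1 gives rules for building unbiased one-episode estimators. Sections B.2 and B.3 construct a test for one action and a way to combine tests. Section B.4 detects whether the regret exceeds a given level. Section B.5 sums over levels to obtain (2).

### B.1 Estimable functions

Fix the reference action $b$ and write $x=x^b\in[-1,1]^A$. One probe simulates a $\pm1$ coin of mean $x_a$. With probability $1/2$, probe $b$ and return $+1$ with probability equal to the observed loss. Otherwise, probe $a$ and return $-1$ with probability equal to the observed loss. In each case, return the opposite sign with the remaining probability.

Call $\varphi(x)$ *$(k,\lambda)$-estimable* if some randomized adaptive procedure tosses at most $k$ such coins and returns $X$ with $|X|\le e^\lambda$ and $\mathbb E_xX=\varphi(x)$ for every $x$. Here $\lambda\ge0$, and we call $(k,\lambda)$ the *cost*.

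- **(R1) Products.** Costs add under multiplication. Run the procedures independently and multiply their outputs.
- **(R2) Sums.** If each $\varphi_i$ has cost $(k,\lambda)$, then $\sum_ic_i\varphi_i$ has cost $(k,\lambda+\log\max(1,\sum_i|c_i|))$. Run one procedure, chosen with probability proportional to $|c_i|$, and rescale.
- **(R3) Polynomials.** Let $P$ have degree at most $d$, with $|P|\le1$ on $[0,1]$ or on $[-1,0]$. If $\varphi$ has cost $(k,\lambda)$, then $P(\varphi)$ has cost $(dk,d(\lambda+3))$.

For (R3), fact (P3) bounds $P$ by $7^d$ on the unit circle. Its coefficients therefore have absolute sum at most $(d+1)7^d\le e^{3d}$, and (R1) and (R2) apply.

Fix constants $p_1<p_2$ in $(0,1)$. An *amplifier* with error $\eta$ is a polynomial map $[0,1]\to[0,1]$ that is at most $\eta$ on $[0,p_1]$ and at least $1-\eta$ on $[p_2,1]$. By Hoeffding's inequality, a binomial tail probability provides one of degree $O(1+\log(1/\eta))$.

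### B.2 A test for one action

**Lemma 11.** *For $0<w\le1$ and $\lambda\ge1$, there is an odd nondecreasing function $y:[-2,2]\to[-1,1]$ with*
$$y(z)\ge\tfrac1{30}\min(z/w,1)\qquad(z\ge0),$$
*such that $y(x_a-t)$ has cost $\big(C/(\lambda w^2)+C/w,\ C\lambda\big)$ for every action $a$ and every $t\in[0,1]$.*

*Proof.* Mixing coin $a$ equally with a known coin of mean $-t$ gives a coin of mean $z/2$, where $z=x_a-t$. Put $\mu=\min(\lambda,1/w)$. Choose odd integers $M=2j+1\in[(\mu w)^{-2},3(\mu w)^{-2}]$ and $N\in[\mu,3\mu]$.

Let $h(v)$ be the expected majority sign of $M$ coins of mean $v$. It is odd, and
$$h'(v)=M\binom{2j}j4^{-j}(1-v^2)^j.$$
This is at least $\sqrt M/3$ for $|v|\le1/\sqrt M$. So $h(v)\ge\frac13\min(v\sqrt M,1)$ for $v\ge0$.

The polynomial
$$S(v)=\frac1{2N}\int_0^v\Big(\frac{T_N(u)}u\Big)^2du$$
is odd and nondecreasing. On $[-1,1]$ the integrand is at most $\min(N^2,u^{-2})$, and it is at least $4N^2/\pi^2$ for $|u|\le1/N$. Hence $|S|\le1$ on $[-1,1]$, and $S(v)\ge\frac15\min(Nv,1)$ for $v\ge0$.

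Take $y(z)=S(h(z/2))$. The lower bound on $y$ follows from $N\sqrt M\ge1/w$. By (R3) the cost is at most $(2NM,6N)$, and $NM\le9/(\mu w^2)$. ∎

### B.3 Combining tests

**Lemma 12.** *Let $\varphi_1,\dots,\varphi_n$ take values in $[0,1]$ and have cost $(k,\lambda)$, with $\lambda\ge1$. For each $\alpha\ge1$ there is a $[0,1]$-valued function $\psi$ such that:*

- *$\psi\le e^{-\alpha}$ wherever all $\varphi_i\le1/10$;*
- *$\psi\ge0.95$ wherever some $\varphi_i\ge2/3$;*
- *$\psi$ has cost $(sk,s\lambda)$, with $s=C(\sqrt n+\alpha)$.*

*Proof.* Let $u_j$ be an amplifier for $(1/3,2/3)$ with error $10^{-j-3}$. Let $v$ be an amplifier for $(1/10,1/3)$ with error $e^{-\alpha}$. For $0\le j\le J=\lceil\log_9n\rceil$, define
$$\omega_0=1,\qquad p_{j,i}=\frac{\omega_j}n\prod_{l\le j}u_l(\varphi_i),\qquad p_j=\sum_ip_{j,i},\qquad\omega_{j+1}=\omega_j(3-4p_j)^2.$$
The map $p\mapsto p(3-4p)^2$ preserves $[0,1]$, and $p_{j+1}\le p_j(3-4p_j)^2$. Hence $p_j\in[0,1]$ and $\omega_j\le9^j$. Put
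$$\psi_0=\sum_{j\le J}\ \prod_{l<j}(1-p_l)\sum_ip_{j,i}\,v(\varphi_i),\qquad\psi=1-(1-\psi_0)^{100}.$$
Without the factors $v(\varphi_i)$, the sum defining $\psi_0$ would equal $1-\prod_j(1-p_j)$. So $\psi_0\in[0,1]$.

*Correctness.* The indices with $\varphi_i\le1/3$ contribute at most $\sum_j9^j10^{-j-3}\le0.01$ to $\sum_jp_j$. If all $\varphi_i\le1/10$, then $\psi_0\le e^{-\alpha}/100$, and so $\psi\le e^{-\alpha}$.

Suppose some $\varphi_i\ge2/3$. If $\sum_jp_j<0.1$, then
$$\omega_J=9^J\prod_{j<J}(1-4p_j/3)^2\ge0.7n.$$
This gives $p_J\ge0.7\cdot0.99$, a contradiction. Thus $\sum_jp_j\ge0.1$, and
$$\psi_0\ge(1-e^{-0.1}-0.01)(1-e^{-1})\ge0.05.$$
Hence $\psi\ge0.95$.

*Cost.* Measure costs in multiples of $(k,\lambda)$. By (R1)–(R3), the average $n^{-1}\sum_i\prod_{l\le j}u_l(\varphi_i)$ costs $C(j+1)^2$. If $\omega_j$ costs $s_j$, then $s_{j+1}\le3s_j+C(j+1)^2$, so $s_j\le C3^j$. The $j$th summand of $\psi_0$ therefore costs $C(3^j+\alpha)$. Rule (R2) and the bound $3^J\le3\sqrt n$ finish the proof. ∎

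### B.4 Detecting one level of regret

**Lemma 13.** *Let $\lambda\ge C_5\log(A/\varepsilon)$, where $C_5$ is a large universal constant. Let $\varepsilon/16\le t\le1/1.1$ and $\eta=(\varepsilon/(16t))^2$. There is a function $Y$ with $0\le Y\le\kappa/2$ such that $Y\le\eta$ where $g\le t$, and $Y\ge0.95$ where $g\ge1.1t$. Its cost is*
$$\Big(C\Big(k^*+\frac{D^2}\lambda+\frac{\beta^2}{\lambda^3}\Big),\ C\lambda\Big).\tag{5}$$

*Proof.* Put $\alpha=1+\log(A/\eta)$ and $\beta_t=\alpha^2/t$. Since $\alpha\le C\log A\sqrt{16t/\varepsilon}$, we have $\beta_t\le C\beta$. For large $C_5$ we also have $\lambda\ge7\alpha$.

*Case 1: $L\le100\alpha$.* A *basic test* for a set $I$ of actions is a $[0,1]$-valued function that is at most $1/10$ where $\max_{a\in I}x_a\le t$, and at least $2/3$ where $\max_{a\in I}x_a\ge1.1t$. We use two constructions.

(i) Any set $I$ has a basic test of cost $(C|I|/t^2,0)$. Median elimination (Even-Dar et al., 2006) uses at most $C|I|/t^2$ tosses to find, with probability at least $0.9$, a coin whose mean is within $t/20$ of the best. Toss that coin $C/t^2$ more times and compare its average with $1.025t$.

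(ii) For any $\lambda'\ge1$, a single action has a basic test of cost $(C/(\lambda't^2)+C/t,\ C\lambda')$. Use Lemma 11 with $w=t/10$, and apply a fixed amplifier to $(1+y(x_a-t))/2$.

Partition the actions evenly into $\lfloor\min(\kappa,A)/2\rfloor$ groups. A group has size $n\le C(A/\kappa+1)$. In the present case $\alpha/t\le100\beta_t/L\le CD$, and therefore
$$(\sqrt n+\alpha)/t\le CD.$$

If $\lambda^2\le n$, split the group into $\lceil\lambda^2\rceil$ blocks of size at most $2n/\lambda^2$. Combine their tests of type (i) by Lemma 12, treating each as having cost $(Cn/(\lambda^2t^2),1)$. Since $\alpha\le\lambda$, the result has cost $(Cn/(\lambda t^2),C\lambda)$.

If $\lambda^2>n$, combine $n$ tests of type (ii), with $\lambda'=2\lambda/(\sqrt n+\alpha)\ge1$. The result has cost
$$\Big(\frac{C(\sqrt n+\alpha)^2}{\lambda t^2}+\frac{C(\sqrt n+\alpha)}t,\ C\lambda\Big).$$

Either cost is within (5). Let $Y$ be the sum of these functions over the groups. Then $Y\le\kappa/2$ everywhere, $Y\le Ae^{-\alpha}\le\eta$ where $g\le t$, and $Y\ge0.95$ where $g\ge1.1t$. By (R2), the summation adds at most $\log A$ to the second cost.

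*Case 2: $L>100\alpha$.* This includes $\kappa=\infty$. Put
$$d=\big\lfloor\min\big(\lambda,\ L/8,\ 17\sqrt{\beta_t}\big)\big\rfloor,\qquad w=\frac{d^2}{300\beta_t}.$$
Then $d\ge6\alpha$ and $t/10\le w\le1$. Take $y$ from Lemma 11 with parameters $w$ and $\lambda/d$, and define
$$Y=e^{-\alpha}\sum_aT_d\big(1+2y(x_a-t)\big)^2.$$

If $g\le t$, every argument of $T_d$ lies in $[-1,1]$. So $Y\le Ae^{-\alpha}\le\eta$.

If $x_a\ge1.1t$, then $y(x_a-t)\ge t/(300w)=\alpha^2/d^2$. Since
$$T_d(1+2\alpha^2/d^2)=\cosh\big(2d\operatorname{arsinh}(\alpha/d)\big)\ge\cosh(1.9\alpha)\ge e^{\alpha/2},$$
we get $Y\ge1$.

For finite $\kappa$, we have $\log\kappa=L-\log A\ge0.99L$. Using $T_d(3)\le6^d$,
$$Y\le Ae^{-\alpha}36^d\le e^{0.45L-1}\le\kappa/2.$$

By (R2), (R3) and $d/w=300\beta_t/d$, the cost is
$$\Big(C\Big(\frac{\beta_t^2}{\lambda d^2}+\frac{\beta_t}d\Big),\ C\lambda\Big).$$
It remains to bound the first entry, according to which term attains the minimum defining $d$.

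- If it is $L/8$, the entry is at most $C(D^2/\lambda+D)$.
- If it is $17\sqrt{\beta_t}$, then $\lambda\ge\sqrt{\beta_t}$, and the entry is at most $C\sqrt\beta$.
- If it is $\lambda$, then $\lambda^2\le C\beta_t$, and the entry is at most $C\beta^2/\lambda^3$.

This proves (5). ∎

### B.5 Proof of Theorem 2

*The surrogate.* Put $t_j=(\varepsilon/16)1.1^j$ for $j\ge-1$. For each $j\ge0$ with $t_{j+1}\le1$, let $Y_j$ be given by Lemma 13 at level $t_j$. Define
$$q=\sum_j(t_j-t_{j-1})Y_j.$$
The weights sum to at most one, so $q$ has cost (5).

The levels with $t_j<g$ contribute at most $\kappa g/2$. The other levels contribute at most
$$\sum_{j\ge0}\frac{t_j}{11}\Big(\frac{t_0}{t_j}\Big)^2=t_0=\frac\varepsilon{16}.$$
This is the upper inequality in (2).

The lower inequality is immediate when $g<t_1$, because $q\ge0$. Otherwise, take the largest $j$ with $t_{j+1}\le g$. Then $t_j>g/1.21$, and
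$$q\ge0.95(t_j-t_{-1})\ge\tfrac34g-\tfrac\varepsilon{16}.$$

*Depth.* Choose $\lambda=C_6(\Lambda+\log(A/\varepsilon))$ with $C_6\ge\max(C_5,1)$. Then $D^2/\lambda\le k/C_6$ and $\beta^2/\lambda^3\le k/C_6^3$. For large $C_6$, the depth in (5) is at most $Ck^*+k/2$. This is at most $k$ once $k$ is a large enough multiple of $k^*$. Since $\lambda\ge1$, the depth is also at most $(A/\varepsilon)^C$. If the procedure makes no probe in an episode, the policy makes an arbitrary one.

*Correctness.* Let
$$S_{u,b}=\mathbb E\big[\mathbf 1\{U=u\}q(x^b)\big],\qquad S=\sum_u\min_bS_{u,b}.$$
By (2) and (M2.1), $S\le9\varepsilon/16$ when $\Delta\le\varepsilon/\kappa$, and $S\ge11\varepsilon/16$ when $\Delta\ge\varepsilon$. For $\kappa=\infty$, the first claim holds because each representation value then has an action $b$ with $g(x^b)=0$ almost surely.

For each $b$, run
$$\big\lceil Ce^{C\lambda}(m/\varepsilon)^2\log(2mA/\delta)\big\rceil$$
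episodes. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\widehat S_{u,b}$ is within $\varepsilon/(20m)$ of $S_{u,b}$. On that event the rule of Section 2.4 is correct.

*Total probes.* Multiplying the number of episodes by $A$ and by the depth gives at most $(mA/\varepsilon)^Ce^{C\Lambda}\log(1/\delta)$. ∎
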